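\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newcommand{\Pp}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\tP}{\widetilde{\mathsf P}}
\newcommand{\tE}{\widetilde{\mathsf E}}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{On the limits of regularity for the annuity purchase boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

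\begin{document}

\begin{abstract}
De Angelis and Stabile proved that the optimal boundary for converting a fund into an annuity is locally Lipschitz, under a sign condition involving the subjective and objective mortality forces. We determine when this condition can be dropped, for a positive dividend rate $\alpha$ and a non-zero fixed fee or incentive. If the fund's return $\theta$ is at least $\alpha$, then every pair of $C^1$ mortality forces leads to a threshold rule, locally Lipschitz before maturity on the compactified wealth axis. If $\theta<\alpha$, this fails on an open set of mortality forces, and the stopping region can be almost arbitrary. Take any compact set of dates, within an explicit window before maturity, whose gaps at scale $s$ are at least $\exp(-s^{-\nu})$ for some $\nu<1$. Such sets can fill all but an arbitrarily small part of the window. On these dates, every compact set with interval sections in the compactified wealth axis is the stopping region for some $C^\infty$ increasing mortality forces. This is false for $\nu=1$. We also settle the two cases left open by De Angelis and Stabile.
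\end{abstract}

\maketitle

\section{Introduction}

Buying a life annuity is an irreversible exchange of wealth for income, and choosing its date is an optimal stopping problem. Hainaut and Deelstra \cite{HD} considered an individual who holds a dividend-paying fund and must annuitize by a maximal age. They argued that the purchase should take place when wealth crosses a threshold which depends on age.

De Angelis and Stabile \cite{DS} made this picture rigorous for a geometric Brownian fund with return $\theta$ and dividend rate $\alpha$. In their model the individual and the insurer use different deterministic mortality forces. Delaying the purchase at time $t$ with wealth $x$ yields a gain at rate $g(t)x+K\ell(t)$, where $K$ is a fixed fee or incentive and $g,\ell$ are computed from the two forces. Their Assumption 4.3 requires that $g$ have no zero in $(0,T)$ and that $-K\ell/g$ be positive. Under it they prove that there is a single optimal boundary, that it is locally Lipschitz, and that the value function is $C^1$. In \cite[Sec.~6]{DS} they allow one change of sign of $g$, with $\ell>0$, and leave two cases open. In one of them they suggest that the stopping region is a band between two curves.

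Related work has gone in other directions. Threshold rules are obtained in \cite{BDS} for a mortality force which is constant between random jumps, and a Lipschitz retirement boundary is found in \cite{FZ} under a Gompertz law. In \cite{DL} Lipschitz boundaries are shown to be $C^1$, under local conditions which include a strictly negative running gain near the boundary. To our knowledge, the literature does not say which stopping regions can occur in the model of \cite{DS} when the mortality forces are unrestricted.

We show that the answer depends on the sign of $\theta-\alpha$. Throughout, $\alpha>0$ and $K\ne0$.

Our main result, Theorem \ref{thm:main}, concerns $\theta<\alpha$. Once the wealth axis is compactified, every stopping region is closed and its sections at fixed times are intervals. We prove that, on suitable sets of dates $F$, \emph{there is no other constraint}, even for $C^\infty$ and strictly increasing mortality forces. The set $F$ must be compact, lie in a window of explicit length before maturity, and have gaps of size at least $\exp(-s^{-\nu})$ at each small scale $s$, for some $\nu<1$. This allows Cantor sets of nearly full measure in the window. Hence any two ordered Borel functions are the lower and upper optimal boundaries outside a subset of the window of arbitrarily small measure.

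The result cannot be pushed much further. It fails for $\nu=1$ (Proposition \ref{prop:sharp}), and for all $C^1$ forces the boundary is locally Lipschitz on a dense open set of dates (Proposition \ref{prop:dense}). We also show that bands, non-Lipschitz boundaries and non-differentiable value functions occur on an open set of mortality forces (Theorem \ref{thm:open}).

For $\theta\ge\alpha$ the situation is the opposite one, and the sign condition can be deleted. For any $C^1$ forces there is a locally Lipschitz function $\zeta$, independent of $K$, such that buying before maturity is optimal exactly when $\zeta(t)(x-K)\ge x$ (Theorem \ref{thm:pos}). A similar rule holds for every $\theta$ if $\ell>0$. This settles the two open cases of \cite{DS}: no bounded band appears, and the boundary is locally Lipschitz apart from at most one date, where it blows up like the inverse of the distance to that date.

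Some comments on related constructions are in order. If the gain may be any smooth function of time and state, wild stopping regions are trivial to produce: one takes a non-positive gain with a prescribed zero set. Much subtler examples for elliptic obstacle problems are due to Schaeffer \cite{Sch} and to Fern\'andez-Real and Ros-Oton \cite{FR}. Here the gain is affine in wealth, and only two functions of time are available. The closest result is that of Kruse and Strack \cite{KS}. Under a single crossing condition they make any c\`adl\`ag one-sided barrier with summable downward jumps optimal, by adding to the gain a function of time which need not be smooth. We prescribe the region only on $F$, but our data are $C^\infty$ and the region may be two-sided and need not have one-sided limits in time.

The proofs rest on two inequalities valid for all stopping times (Lemmas \ref{lem:compare} and \ref{lem:chain}). Several tools are classical. Normalising a gain by the expected waiting time is the idea behind the Gittins index \cite{Git,BEK}, our change of variable comes from sequential testing \cite{PS}, and the data are built on a Whitney decomposition \cite{St}.

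Section 2 recalls the model and Section 3 collects estimates for the value function. Section 4 contains the regularity results and Section 5 the constructions. Section 6 discusses their scope. Two technical proofs are postponed to the Appendix.

\section{Problem formulation}

\subsection{Financial and demographic models}
We fix $T,\alpha,\sigma,\rho,\widehat\rho\in(0,\infty)$, $\theta\in\mathbb R$ and $K\neq0$, and we write $\kappa:=\alpha-\theta$ and $\Rp:=(0,\infty)$. Let $B$ be a Brownian motion under $\Pp$, with augmented filtration $(\cF_s)$. The fund's value is
\[
X^x_s=xe^{-\kappa s}Z_s,\qquad Z_s:=\exp(\sigma B_s-\sigma^2s/2),
\]
and $\cL$ denotes its generator. We define $\tP$ on $\cF_T$ by $d\tP=Z_T\,d\Pp$.

An \emph{admissible pair} consists of two $C^1$ functions $\mu^S,\mu^O:[0,\infty)\to[0,\infty)$, the subjective and the objective mortality force. The initial age is absorbed in the notation. We call the pair \emph{smooth and increasing} if both functions are $C^\infty$ and positive, with positive derivatives. Set $r:=\rho+\mu^S$ and $\beta:=\alpha+\mu^S$. The two values of a unit annuity and the money's worth are
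\[
a^S(t):=\int_t^\infty e^{-\int_t^s r(v)dv}ds,\qquad
a^O(t):=\int_t^\infty e^{-\int_t^s(\widehat\rho+\mu^O(v))dv}ds,\qquad
f:=\frac{a^S}{a^O}.
\]

\subsection{The optimisation problem}
Let $R(t):=\exp(-\int_0^tr(s)ds)$. The value function of \cite{DS} is given by
\[
R(t)V(t,x)=\sup_{0\le\tau\le T-t}\E\Big[\int_0^\tau (R\beta)(t+s)X^x_s\,ds+(Rf)(t+\tau)(X^x_\tau-K)\Big],
\]
where $\tau$ ranges over stopping times. Define $C^1$ functions $\ell$ and $g$ by
\begin{equation}\label{gl}
\ell:=rf-f',\qquad g:=\beta-\kappa f-\ell,
\end{equation}
and put $H(t,x):=g(t)x+K\ell(t)$. These agree with the definitions in \cite{DS}. The equations $(a^S)'=ra^S-1$ and $(a^O)'=(\widehat\rho+\mu^O)a^O-1$ give
\begin{equation}\label{muO}
\widehat\rho+\mu^O=\frac{f-1}{a^S}+\frac{\ell}{f}.
\end{equation}
By It\^o's formula the discounted value of the option to wait is
\[
w(t,x):=R(t)\big(V(t,x)-f(t)(x-K)\big)=\sup_{0\le\tau\le T-t}\E\int_0^\tau R(t+s)H(t+s,X^x_s)\,ds .
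\]
The stopping and continuation regions are the subsets $\cS:=\{w=0\}$ and $\cC:=\{w>0\}$ of $[0,T]\times\Rp$. A subscript $t$ on a set denotes its section at time $t$.

We use the following facts, valid for every admissible pair \cite[Prop.~3.4, Cor.~3.5]{DS}. The function $w$ is continuous, convex in $x$ and locally Lipschitz on $[0,T)\times\Rp$. In $\cC$ it is $C^{1,2}$ and solves $w_t+\cL w=-RH$. The first entry time $\tau_*$ in $\cS$ is optimal, and almost everywhere on each compact subset of $[0,T)\times\Rp$
\begin{equation}\label{grad}
|w_t|+|w_x|\le C(\E\,\tau_*+\tE\,\tau_*).
\end{equation}
Here and below, $c$ and $C$ are positive constants which may change between lines.

To separate the two terms of $H$ we set
\[
A(t):=\int_0^te^{-\kappa s}(Rg)(s)\,ds,\qquad D(t):=\int_0^t(R\ell)(s)\,ds,
\]
\[
\cA_t(\tau):=e^{\kappa t}\,\tE[A(t+\tau)-A(t)],\qquad \cD_t(\tau):=\E[D(t+\tau)-D(t)].
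\]
Then
\begin{equation}\label{wAD}
w(t,x)=\sup_{0\le\tau\le T-t}\big(x\cA_t(\tau)+K\cD_t(\tau)\big).
\end{equation}

\subsection{A compact state space}
The variable
\[
p=\pi(t,x):=\frac{e^{\kappa t}x}{1+e^{\kappa t}x}
\]
identifies $[0,\infty]$ with $[0,1]$. For $p\in[0,1]$ let
\[
\Pp^p:=p\tP+(1-p)\Pp,\qquad \Pi_s:=\frac{pZ_s}{pZ_s+1-p}.
\]
Under $\Pp^p$ the process $\Pi$ is a Markov martingale started at $p$, with $d\langle\Pi\rangle_s=\sigma^2\Pi_s^2(1-\Pi_s)^2ds\le\sigma^2ds$. The law of $\log Z_s$ is a mixture of the normal laws with means $\pm\sigma^2s/2$ and variance $\sigma^2s$. Put
\[
\Gamma(t,p):=pA(t)+(1-p)KD(t),\qquad h:=\partial_t\Gamma,
\]
and
\begin{equation}\label{u}
u(t,p):=\sup_{0\le\tau\le T-t}\E^p\int_0^\tau h(t+s,\Pi_s)\,ds
=\sup_{0\le\tau\le T-t}\E^p\big[\Gamma(t+\tau,\Pi_\tau)\big]-\Gamma(t,p).
\end{equation}
For each $\tau$, both expressions equal $pe^{-\kappa t}\cA_t(\tau)+(1-p)K\cD_t(\tau)$. Hence
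\[
w(t,x)=(1+e^{\kappa t}x)\,u(t,\pi(t,x)),
\]
and $\cS$ corresponds to the part with $0<p<1$ of
\[
\cS^*:=\{(t,p)\in[0,T]\times[0,1]:u(t,p)=0\}.
\]

Deterministic times give
\begin{equation}\label{det}
u(t,p)\ge\Gamma(t',p)-\Gamma(t,p),\qquad t\le t'\le T,
\end{equation}
so $h\le0$ on $\cS^*\cap\{t<T\}$. As usual, $u(t+s,\Pi_s)+\int_0^sh(t+v,\Pi_v)dv$ is a supermartingale. Since $u\ge0$, for every stopping time $\tau\le T-t$ and $\delta\in(0,T-t)$ we get
\begin{equation}\label{dpp}
\E^p\int_0^\tau h(t+s,\Pi_s)ds\le\E^p\Big[\int_0^{\tau\wedge\delta}h(t+s,\Pi_s)ds+\one_{\{\tau>\delta\}}u(t+\delta,\Pi_\delta)\Big].
\end{equation}

\section{Properties of the value function}

In this section the admissible pair is arbitrary. The hardest step of \cite[Thm.~4.8]{DS} compares $\E\,\tau_*$ with $\tE\,\tau_*$, using the shape of $\cS$. We start by showing that such a comparison holds for every stopping time.

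\begin{lemma}\label{lem:compare}
Let $c_T:=(1+\sigma\sqrt{T/2})^2$. Every stopping time $\tau\le T$ satisfies $c_T^{-1}\E\,\tau\le\tE\,\tau\le c_T\E\,\tau$.
\end{lemma}

\begin{proof}
Since $\E Z_\tau=1$ and $2(1-\sqrt z)\le-\log z$,
\[
\E(\sqrt{Z_\tau}-1)^2=2\E(1-\sqrt{Z_\tau})\le-\E\log Z_\tau=\tfrac12\sigma^2\E\,\tau .
\]
Minkowski's inequality gives
\[
(\tE\,\tau)^{1/2}=\|\sqrt{\tau Z_\tau}\|_2\le\|\sqrt\tau\|_2+\sqrt T\,\|\sqrt{Z_\tau}-1\|_2\le(c_T\E\,\tau)^{1/2}.
\]
The other bound follows by applying the same argument to $1/Z$ under $\tP$.
\end{proof}

For $t<T$ and $(x,k)\in\mathbb R^2$ we introduce the best gain per unit of waiting time,
\[
\Phi(t;x,k):=\sup\Big\{\frac{x\cA_t(\tau)+k\cD_t(\tau)}{\E\,\tau}\ :\ 0\le\tau\le T-t,\ \E\,\tau>0\Big\}.
\]

\begin{proposition}\label{prop:Phi}
The function $\Phi$ is convex and Lipschitz in $(x,k)$, uniformly in $t$, and
\[
|\Phi(t;x,k)-\Phi(t';x,k)|\le C(|x|+|k|)\,\frac{t'-t}{T-t'},\qquad 0\le t<t'<T.
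\]
\end{proposition}

\begin{proof}
We have
\[
\cA_t(\tau)=\tE\int_0^\tau e^{-\kappa s}(Rg)(t+s)ds,\qquad \cD_t(\tau)=\E\int_0^\tau(R\ell)(t+s)ds.
\]
Lemma \ref{lem:compare} gives $|\cA_t(\tau)|+|\cD_t(\tau)|\le C\E\,\tau$, which proves the first claim.

Let $\eps:=(t'-t)/(T-t')$. For $\tau\le T-t$ set $\tau':=\tau\wedge(T-t')$. Then
\[
\E(\tau-\tau')\le(t'-t)\Pp(\tau'=T-t')\le\eps\,\E\,\tau',
\]
and the same holds under $\tP$. As $Rg$ and $R\ell$ are Lipschitz on $[0,T]$, Lemma \ref{lem:compare} yields
\[
|\cA_t(\tau)-\cA_{t'}(\tau')|+|\cD_t(\tau)-\cD_{t'}(\tau')|+|\E\,\tau-\E\,\tau'|\le C\eps\,\E\,\tau'.
\]
Thus the ratios associated with $(t,\tau)$ and $(t',\tau')$ differ by at most $C(|x|+|k|)\eps$. Every stopping time admissible at $t'$ arises as some $\tau'$, and the estimate follows.
\end{proof}

Set $\Psi(t,p):=\Phi(t;e^{-\kappa t}p,K(1-p))$. This function is convex in $p$ and locally Lipschitz on $[0,T)\times[0,1]$, and
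\begin{equation}\label{level}
\cS^*\cap\{t<T\}=\{\Psi\le0\}.
\end{equation}

The next lemma, which is standard, compares $u$ with the value of waiting at least until a given date. We prove it in the Appendix.

\begin{lemma}\label{lem:W}
Fix $t'\in(0,T)$ and, for $t\le t'$, let
\[
W(t,p):=\E^pu(t',\Pi_{t'-t})+\Gamma(t',p)-\Gamma(t,p).
\]
Then $u\ge W$. On $[0,t')\times(0,1)$ the function $W$ is $C^2$, and either $W_{pp}\equiv0$ or $W_{pp}>0$ everywhere. On the same set,
\begin{equation}\label{premium}
u(t,p)=W(t,p)-\E^p\int_0^{t'-t}(h\one_{\cS^*})(t+s,\Pi_s)\,ds .
\end{equation}
\end{lemma}

Finally, a section of $\cS^*$ persists at slightly earlier dates wherever waiting is strictly costly.

\begin{lemma}\label{lem:nondeg}
Let $t_*\in(0,T)$ and let $p\in(0,1)$ be an interior point of $\cS^*_{t_*}$ with $h(t_*,p)<0$. Then $\Psi(t,p)<0$ for all $t<t_*$ close enough to $t_*$.
\end{lemma}

\begin{proof}
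Choose $\eps,c>0$ such that $u(t_*,q)=0$ and $h(s,q)\le-c$ whenever $|q-p|\le\eps$ and $s\in[t_*-\eps,t_*]$. Let $\delta:=t_*-t\le\eps$, $\tau\le T-t$ and $\tau':=\tau\wedge\delta$. By \eqref{dpp},
\[
\E^p\int_0^\tau h(t+s,\Pi_s)ds\le-c\,\E^p\tau'+C\,\Pp^p\Big(\sup_{s\le\tau'}|\Pi_s-p|>\eps\Big).
\]
The Burkholder--Davis--Gundy inequality bounds the probability by $C\eps^{-4}\E^p[(\tau')^2]\le C\eps^{-4}\delta\,\E^p\tau'$. For small $\delta$ the right-hand side is therefore at most $-\frac c2\E^p\tau'$. To conclude, note that $\E^p\tau'\ge(1-p)\delta T^{-1}\E\,\tau$.
\end{proof}

\section{Properties of the optimal boundary}

Without sign conditions a boundary may reach zero or infinite wealth, so we measure its regularity in the variable $p$. We call a date $t\in[0,T)$ \emph{regular} if there are Lipschitz functions $p_1\le p_2$, with values in $[0,1]$, such that
\[
\cS_s=\{x\in\Rp: p_1(s)\le\pi(s,x)\le p_2(s)\}\qquad\text{for all $s$ near $t$}.
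\]
Empty sections correspond to $p_1=p_2\in\{0,1\}$.

\begin{theorem}\label{thm:pos}
Consider any admissible pair.
\begin{itemize}
\item[(a)] If $\theta\ge\alpha$, there is a locally Lipschitz $\zeta:[0,T)\to\mathbb R$, independent of $K$, such that
\[
\cS\cap\{t<T\}=\{(t,x):\zeta(t)(x-K)\ge x\}.
\]
\item[(b)] If $\ell>0$ on $[0,T]$, there is a locally Lipschitz $\xi:[0,T)\to\mathbb R$, independent of $K$, such that
\[
\cS\cap\{t<T\}=\{(t,x):x\xi(t)+K\le0\}.
\]
\end{itemize}
In both cases every date in $[0,T)$ is regular and $V\in C^1([0,T)\times\Rp)$.
\end{theorem}

\begin{proof}
\emph{Step 1 (shape of $\cS$ in case (a)).} Let $\cM_t:=\cA_t+\cD_t$. From \eqref{gl} and $(Rf)'=-R\ell$ we find, for deterministic $s\le T-t$,
\[
\cM_t(s)=\int_0^se^{-\kappa v}(R\beta)(t+v)\,dv+(Rf)(t+s)(e^{-\kappa s}-1).
\]
Since $\kappa\le0$, this is at least $c_0s$, where $c_0:=\alpha R(T)$. Consider the closed, possibly empty, interval
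\[
Y_t:=\{y\in\mathbb R:\cM_t(\tau)\le y\cD_t(\tau)\text{ for all }\tau\le T-t\}.
\]
It does not depend on $K$. By \eqref{wAD}, $(t,x)\in\cS$ if and only if $1-K/x\in Y_t$.

If $y\in Y_t$, then $y(D(t+s)-D(t))\ge c_0s$ for all $s\le T-t$. We may now replace $s$ by a stopping time and obtain
\begin{equation}\label{key}
y\cD_t(\tau)\ge c_0\E\,\tau\qquad\text{for all }\tau\le T-t .
\end{equation}
It follows that $|y|$ is bounded away from zero, uniformly in $t$, and that $y/\lambda\in Y_t$ for $\lambda\in(0,1]$. Hence $Y_t=\{y:\zeta(t)y\ge1\}$ for a unique bounded function $\zeta$, which vanishes exactly when $Y_t$ is empty.

\emph{Step 2 (regularity of $\zeta$).} Fix $T'<T$ and $t,t'\le T'$. Suppose that $\zeta(t)\ne0$ and let $y:=1/\zeta(t)$. For $\lambda\in(0,1]$, the definition of $Y_t$ and \eqref{key} give
\[
\lambda\cM_t(\tau)-y\cD_t(\tau)\le-(1-\lambda)y\cD_t(\tau)\le-c_0(1-\lambda)\E\,\tau .
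\]
In other words $\Phi(t;\lambda,\lambda-y)\le-c_0(1-\lambda)$. As $\lambda+|\lambda-y|\le C|y|$, Proposition \ref{prop:Phi} provides $N$, independent of $t,t'$ and $\lambda$, such that
\[
\Phi(t';\lambda,\lambda-y)\le-c_0(1-\lambda)+c_0N|y||t-t'| .
\]
If $\lambda:=1-N|y||t-t'|$ is positive, then $y/\lambda\in Y_{t'}$, that is, $\zeta(t')/\zeta(t)\ge\lambda$. So the positive and negative parts of $\zeta$ satisfy
\[
\zeta^\pm(t')\ge\zeta^\pm(t)-N|t-t'|.
\]
These inequalities are trivial if $\lambda\le0$ or $\zeta(t)=0$. Exchanging $t$ and $t'$ shows that $\zeta$ is Lipschitz on $[0,T']$.

\emph{Step 3 (case (b)).} Now $\cD_t(\tau)\ge c\,\E\,\tau$, so $k\mapsto\Phi(t;1,k)$ increases with slope at least $c$. Its unique zero is $-\xi(t)$, where
\begin{equation}\label{xi}
\xi(t):=\sup\{\cA_t(\tau)/\cD_t(\tau):0\le\tau\le T-t,\ \E\,\tau>0\}.
\end{equation}
By Proposition \ref{prop:Phi}, $\xi$ is bounded and locally Lipschitz. The formula for $\cS$ follows from \eqref{wAD}.

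\emph{Step 4 (conclusion).} In the variable $p$ both rules read $v_0(t)(1-p)+v_1(t)p\ge0$, where
\[
(v_0,v_1)=(-K\zeta,\,e^{-\kappa t}(\zeta-1))\qquad\text{or}\qquad(v_0,v_1)=(-K,\,-e^{-\kappa t}\xi).
\]
These coefficients have no common zero. Where $v_0>0$ we take $p_1=0$ and $p_2=v_0/(v_0+v_1^-)$. Where $v_0<0$ we take $p_1=|v_0|/(|v_0|+v_1^+)$ and $p_2=1$. The case $v_1\ne0$ is symmetric, so all dates are regular.

We finish as in \cite[Prop.~4.9]{DS}. Near a point of $\partial\cC\cap([0,T)\times\Rp)$, the set $\cS$ is the region on one side of a Lipschitz graph. Therefore $\tau_*\to0$ in probability as the initial state approaches that point. By \eqref{grad}, the gradient of $w$ in $\cC$ tends to zero there. Hence $w$ and $V$ are $C^1$.
\end{proof}

We can now treat the two cases left open in \cite[Sec.~6]{DS}. Monotonicity of $g$ is not needed.

\begin{corollary}\label{cor:open}
Assume $\ell>0$ on $[0,T]$, $g<0$ on $[0,t_0)$ and $g>0$ on $(t_0,T]$, for some $t_0\in(0,T)$. If $A(T)>0$, then $\xi>0$ on $[0,T)$. Otherwise let $t_1\in[0,t_0)$ be the unique solution of $A(t_1)=A(T)$. Then $\xi(t)$ has the sign of $t-t_1$, and $c|t-t_1|\le|\xi(t)|\le C|t-t_1|$ near $t_1$. In this second case, with $b:=-K/\xi$:
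\begin{itemize}
\item[(i)] if $K<0$, then $\cS_t=\Rp$ for $t\le t_1$ and $\cS_t=(0,b(t)]$ for $t_1<t<T$;
\item[(ii)] if $K>0$, then $\cS_t=[b(t),\infty)$ for $t<t_1$ and $\cS_t=\emptyset$ for $t_1\le t<T$.
\end{itemize}
\end{corollary}

\begin{proof}
The function $A$ starts at zero, decreases on $[0,t_0]$ and then increases. Taking $\tau=T-t$ in \eqref{xi} gives $\xi(t)\ge c(A(T)-A(t))$ whenever $A(T)\ge A(t)$. This proves the first claim. In the second case it shows that $\xi>0$ on $(t_1,T)$, with $\xi(t)\ge c(t-t_1)$ near $t_1$ because $A'(t_1)<0$.

Since $A\le A(t_1)=A(T)$ on $[t_1,T]$, we have $\xi(t_1)=0$. For $t<t_1$,
\[
A(t+s)-A(t)\le-c\min\{s,t_1-t\}\le-cT^{-1}(t_1-t)s .
\]
Lemma \ref{lem:compare} then gives $\xi(t)\le-c(t_1-t)$. The remaining claims follow from Theorem \ref{thm:pos}(b).
\end{proof}

The next result shows how much regularity survives with no further hypothesis.

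\begin{proposition}\label{prop:dense}
For every admissible pair, the regular dates form a dense open subset of $[0,T)$.
\end{proposition}

\begin{proof}
Openness is clear. Let $m(t):=\min_p\Psi(t,p)$, a continuous function. If $m(t)>0$, the sections near $t$ are empty. If $m(t)<0$, there is $p_0$ with $\Psi(s,p_0)\le-c$ for $s$ near $t$. For $s,s'$ near $t$ and $p\in\cS^*_s$, convexity gives
\[
\Psi(s',(1-\lambda)p+\lambda p_0)\le-c\lambda+C|s-s'|,\qquad\lambda\in[0,1].
\]
So the intervals $\cS^*_s$ are Lipschitz in the Hausdorff distance, and $t$ is regular.

It remains to find a regular date in any open interval $O\subset(0,T)$ on which $m=0$. For $t\in O$, Lemma \ref{lem:nondeg} shows that $h(t,\cdot)\ge0$ in the interior of $\cS^*_t$. Since $h\le0$ there, $(h\one_{\cS^*})(t,\cdot)=0$ almost everywhere. Fix $t'\in O$ and let $O':=O\cap(0,t')$. By \eqref{premium}, $u=W$ on $O'\times(0,1)$.

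If $W_{pp}\equiv0$, then $\cS_s$ is $\Rp$ or empty according as $e(s):=u(s,1/2)$ is zero or positive. Suppose instead that $W_{pp}>0$. We may assume that $u(t,p)=0$ at some point of $O'\times(0,1)$, since otherwise all sections are empty. The implicit function theorem gives a $C^1$ curve $q$ near $t$ with $u_p(s,q(s))=0$. Then $\cS_s$ corresponds to $\{q(s)\}$ or is empty according as $e(s):=u(s,q(s))$ is zero or positive.

In both cases the continuous function $e$ either vanishes identically or is positive on a subinterval. Either alternative gives regular dates.
\end{proof}

\section{Stopping regions of arbitrary shape}

For $\kappa>0$ we define
\[
m_0:=\inf\{m\ge0:(m+\theta)(m+\rho)\ge\kappa\widehat\rho\},\qquad
T^*:=\int_{m_0}^\infty\frac{dm}{(m+\alpha)(m+\rho)} .
\]
For instance, $\theta=3\%$, $\alpha=3.5\%$ and $\rho=\widehat\rho=4\%$ give $m_0=0$ and $T^*\approx26.7$ years. The following assumption is in force throughout this section.

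\begin{assumption}\label{ass}
We have $\theta<\alpha$, and $T_0\in[0,T)$ is a fixed date with $T-T_0<T^*$.
\end{assumption}

The structure of the model then places no restriction on the shape of the running gain. The proof is in the Appendix.

\begin{lemma}\label{lem:real}
Let $h_0\in C^\infty([T_0,T]\times[0,1])$ be affine in $p$. There are a smooth and increasing pair and a constant $c>0$ such that $h=c\,h_0$ on $[T_0,T]\times[0,1]$.
\end{lemma}

By \eqref{u}, the set $\cS^*\cap\{t\ge T_0\}$ depends only on the values of $h$ for $t\ge T_0$, and a positive factor does not change it. We may therefore work with any smooth $\Gamma$ which is affine in $p$.

Our second tool says that a cost of waiting which vanishes to infinite order still outweighs the chance of a fast move of $\Pi$.

\begin{lemma}\label{lem:chain}
Let $\gamma,\nu>0$ with $2\gamma+\nu<1$. There is $C$ such that, for all $p\in[0,1]$ and all stopping times $\tau\le T$,
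\[
\Pp^p(|\Pi_\tau-p|>\tau^\gamma)\le C\,\E^p\exp(-\tau^{-\nu}).
\]
The exponential is read as zero when $\tau=0$.
\end{lemma}

\begin{proof}
For $n\ge1$ let $s_n:=2^{-n}T$ and
\[
G_n:=\Big\{\sup_{s_n\le s\le2s_n}|\Pi_s-\Pi_{s_n}|>(1-2^{-\gamma})s_n^\gamma\Big\}.
\]
If no $G_n$ with $s_n<\tau$ occurs, summing the increments gives $|\Pi_\tau-p|\le\tau^\gamma$. The exponential martingale inequality and Markov's inequality give
\[
\Pp^p(G_n\mid\cF_{s_n})\le2\exp(-cs_n^{2\gamma-1}),\qquad
\Pp^p(\tau>s_n)\le\exp(s_n^{-\nu})\,\E^p\exp(-\tau^{-\nu}).
\]
Since $\{\tau>s_n\}\in\cF_{s_n}$, the claim holds with $C=2\sum_n\exp(s_n^{-\nu}-cs_n^{2\gamma-1})$. This sum is finite because $\nu<1-2\gamma$.
\end{proof}

We say that a non-empty compact set $F$ satisfies the \emph{gap condition with exponent $\nu>0$} if there is $s_0>0$ such that
\begin{equation}\label{gap}
\max_{t\le t'\le t+s}\dist(t',F)\ge\exp(-s^{-\nu})\qquad\text{for all }t\in F,\ s\in(0,s_0].
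\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, let $F\subset[T_0,T)$ be a compact set which satisfies the gap condition with an exponent $\nu<1$. For $\Sigma\subset F\times\Rp$ the following are equivalent.
\begin{itemize}
\item[(i)] $\Sigma=\cS\cap(F\times\Rp)$ for some admissible pair.
\item[(ii)] $\Sigma=\cS\cap(F\times\Rp)$ for some smooth and increasing pair.
\item[(iii)] $\Sigma=\Sigma^*\cap(F\times\Rp)$ for a compact set $\Sigma^*\subset F\times[0,\infty]$ whose sections are intervals, possibly empty.
\end{itemize}
In (ii) the pair can be chosen so that immediate purchase is the only optimal decision at each point of $\Sigma$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by \eqref{level}. Assume (iii), and use $\pi$ to regard $\Sigma^*$ as a subset of $F\times[0,1]$. We construct
\begin{equation}\label{Gamma}
\Gamma(t,p)=-\Lambda(t)+\eps_0Q(t,p).
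\end{equation}
Here $\Lambda$ is a cost of waiting which accrues in the gaps of $F$. The term $Q$ is a sum of short-lived rewards, placed in the same gaps and positive only away from $\Sigma^*$.

\emph{Step 1 (the cost).} The Whitney decomposition \cite[Ch.~VI, Thm.~1]{St} writes $\mathbb R\setminus F$ as a union of closed intervals $I$, with disjoint interiors, such that $|I|\le\dist(I,F)\le4|I|$. Let $(I_j)$ be those of length $\lambda_j:=|I_j|\le1$. They lie in a bounded set, so $\sum_j\lambda_j<\infty$. Choose $\nu<\nu_1<\nu_2<1$ and $0<\gamma<(1-\nu_2)/2$, and set
\[
\omega_j:=\exp\big(-|\log\lambda_j|^{\nu_1/\nu}\big)\in(0,1].
\]
The weight $\omega_j$ increases with $\lambda_j$, and
\begin{equation}\label{flat}
\sum_j\omega_j\lambda_j^{-n}<\infty\qquad\text{for every }n\ge0 .
\end{equation}
Fix $\varphi\in C_c^\infty(0,1)$ with $0\le\varphi\le1$ and $\varphi(1/2)=1$. Write $\varphi_I$ for its affine rescaling to an interval $I$, and define
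\[
\Lambda(t):=\int_{-\infty}^t\sum_j\omega_j\varphi_{I_j}(s)\,ds .
\]
By \eqref{flat}, $\Lambda$ is smooth. We claim that, for some $c_1>0$,
\begin{equation}\label{cost}
\Lambda(t+s)-\Lambda(t)\ge\psi(s):=c_1\exp(-s^{-\nu_2}),\qquad t\in F,\ s\in(0,T].
\end{equation}
As $\Lambda$ is non-decreasing, it suffices to consider small $s$. By \eqref{gap} there is $t'\in[t,t+s/2]$ with $\dist(t',F)\ge\exp(-(2/s)^\nu)$. An interval $I_j$ containing $t'$ satisfies
\[
\tfrac15\exp(-(2/s)^\nu)\le\lambda_j\le s/2,
\]
and so it lies in $(t,t+s]$. It contributes $\lambda_j\omega_j\int\varphi\ge\exp(-Cs^{-\nu_1})$ to the increment of $\Lambda$. This proves \eqref{cost}.

\emph{Step 2 (the rewards).} Let $\delta_j:=\sup\{s\in(0,T]:\psi(s)\le\omega_j\}$, and note that $\delta_j\to0$ as $\lambda_j\to0$. Define
\[
E_j:=\big\{q\in[0,1]:\ |q-p|\le\delta_j^\gamma\text{ for some $(t,p)\in\Sigma^*$ with }\dist(t,I_j)\le\delta_j\big\},
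\]
with the conventions $\inf\emptyset=1$ and $\sup\emptyset=0$. Let $I_j^-$ and $I_j^+$ be the two halves of $I_j$, and set
\[
Q(t,p):=\sum_j\omega_j\Big[\varphi_{I_j^-}(t)\,(\inf E_j-p)+\varphi_{I_j^+}(t)\,(p-\sup E_j)\Big].
\]
This function is affine in $p$, and it is smooth by \eqref{flat}. It vanishes for $t\notin\bigcup_jI_j$, and in particular for $t\in F$. For $t\in I_j$ we have $|Q(t,\cdot)|\le\omega_j$, and $Q(t,\cdot)\le0$ on $E_j$.

By Lemma \ref{lem:chain} there is $C_0$ such that
\begin{equation}\label{C0}
\Pp^p(|\Pi_\tau-p|>\tau^\gamma)\le C_0\E^p\psi(\tau)\qquad\text{for all $p$ and all }\tau\le T,
\end{equation}
where $\psi(0):=0$. We take $\eps_0:=1/(2+2C_0)$ in \eqref{Gamma}. By Lemma \ref{lem:real}, it remains to identify the stopping region of this $\Gamma$ on $F$.

\emph{Step 3 (stopping on $\Sigma^*$).} Let $(t,p)\in\Sigma^*$. We claim that
\begin{equation}\label{Qbound}
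Q(t+s,q)\le\psi(s)+\one_{\{|q-p|>s^\gamma\}},\qquad s\in[0,T-t],\ q\in[0,1].
\end{equation}
Since $Q\le1$, we need only consider $|q-p|\le s^\gamma$ and $t+s\in I_j$ for some $j$. If $s\le\delta_j$, then $q\in E_j$ and the left-hand side is non-positive. If $s>\delta_j$, it is at most $\omega_j<\psi(s)$. This proves \eqref{Qbound}.

For any $\tau\le T-t$, the bounds \eqref{cost}, \eqref{C0} and \eqref{Qbound} give
\[
\E^p\Gamma(t+\tau,\Pi_\tau)-\Gamma(t,p)\le(-1+\eps_0+\eps_0C_0)\,\E^p\psi(\tau)=-\tfrac12\E^p\psi(\tau).
\]
Hence $(t,p)\in\cS^*$, and $\tau=0$ is the only optimal time.

\emph{Step 4 (continuation off $\Sigma^*$).} Let $t\in F$ and $p\in(0,1)\setminus\Sigma^*_t$. The interval $\Sigma^*_t$ lies in $[0,p)$ or in $(p,1]$. We treat the first case; the second is identical with $I_j^-$ in place of $I_j^+$. By compactness there is $c_2\in(0,p/2)$ such that $\Sigma^*$ does not meet $[t-c_2,t+c_2]\times[p-2c_2,1]$.

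For small $s>0$, let $I_j$ be a longest Whitney interval meeting $(t,t+s]$. It exists by \eqref{gap} and because $\sum_j\lambda_j<\infty$. We have $\lambda_j\le s$ and $I_j\subset(t,t+2s]$. If $s$ is small enough, then $2s+\delta_j\le c_2$ and $\delta_j^\gamma\le c_2$, so that $\sup E_j\le p-c_2$.

Let $t'$ be the midpoint of $I_j^+$. Then $Q(t',p)\ge c_2\omega_j$. Moreover $(t,t')\subset(t,t+s]\cup I_j$, so the choice of $I_j$ ensures that $\Lambda'\le\omega_j$ on $(t,t')$. By \eqref{det},
\[
u(t,p)\ge\Gamma(t',p)-\Gamma(t,p)\ge\omega_j(\eps_0c_2-2s).
\]
This is positive for small $s$, and the proof is complete.
\end{proof}

\begin{corollary}\label{cor:lusin}
Under Assumption \ref{ass}, let $b_1\le b_2$ be Borel functions from $[T_0,T]$ to $[0,\infty]$ and let $\eps>0$. There is a smooth and increasing pair such that
\[
\cS_t=[b_1(t),b_2(t)]\cap\Rp
\]
for all $t\in[T_0,T]$ outside a set of measure less than $\eps$. For continuous $b_1,b_2$ this set can be chosen independently of them.
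\end{corollary}

\begin{proof}
We may take $\eps<T-T_0$. Let $F$ be what remains of $[T_0,T-\eps/4]$ after removing the open intervals of radius $4^{-n}$ centred at $j2^{-n}$, for all $j\in\mathbb Z$ and $n\ge n_0$. For large $n_0$ we have $|[T_0,T]\setminus F|<\eps/2$. The left-hand side of \eqref{gap} is at least $s^2/4$ for small $s$, so $F$ and its non-empty compact subsets satisfy the gap condition with every exponent.

By Lusin's theorem, $b_1$ and $b_2$ are continuous on a compact set $F'\subset F$ with $|F\setminus F'|<\eps/2$. If they are continuous already, take $F'=F$. Now apply Theorem \ref{thm:main} to $\Sigma^*=\{(t,x):t\in F',\ b_1(t)\le x\le b_2(t)\}$.
\end{proof}

In particular, on a set of dates of positive measure, a one-sided boundary may follow any given path of a geometric Brownian motion. The stopping region may also consist of that graph alone on those dates.

\subsection{Sharpness of the gap condition}
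The cost in Step 1 has to fit in the gaps of $F$. If they are too small, no smooth cost can compete with the Gaussian tails of $\log Z$.

\begin{proposition}\label{prop:sharp}
There is a compact set $F\subset[T_0,T)$, satisfying the gap condition with exponent $1$, for which the implication (iii)$\Rightarrow$(ii) of Theorem \ref{thm:main} is false.
\end{proposition}

\begin{proof}
To simplify the notation we measure time from $T_0$. Fix $0<s_1<\min\{1,T-T_0\}$. Let $F_0$ be what remains of $[0,s_1]$ after removing the open intervals of radius $\exp(-2^{n-1})$ centred at $j2^{-n}$, for $j\ge1$ and $n\ge3$.

If $t\ge0$ and $2^{-n}\le s<2^{1-n}$, then $(t,t+s]$ contains a centre of level $n$. This gives \eqref{gap} with $\nu=1$. An interval of level $n$ can meet $[0,s]$ only if $2^{-n-1}\le s$. Hence, for $s\le s_1$,
\begin{equation}\label{thin}
|[0,s]\setminus F_0|\le\sum_{n:\,2^n\ge1/(2s)}2^{n+2}e^{-2^{n-1}}\le Ce^{-1/(8s)} .
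\end{equation}
Let $F$ be the perfect kernel of $F_0$. It differs from $F_0$ by a countable set, so it contains $0$ and satisfies \eqref{gap} and \eqref{thin}.

All but countably many points of $F$ are limits of $F$ from the left. Among them choose distinct points $t_j$, $j\ge1$, which are dense in $F$. In the variable $p$, set
\[
\Sigma^*:=\big(F\times\{\tfrac12\}\big)\cup\bigcup_{j\ge1}\big(\{t_j\}\times[\tfrac12,\tfrac12+2^{-j-1}]\big).
\]
This set is compact and has interval sections. Suppose that it is realised by $C^\infty$ mortality forces.

Let $p$ be an interior point of $\Sigma^*_{t_j}$. Only finitely many $t\in F$ have $(t,p)\in\cS^*$, so Lemma \ref{lem:nondeg} excludes $h(t_j,p)<0$. Thus the affine function $h(t_j,\cdot)$ vanishes on an interval, and hence identically. By continuity, $h=0$ on $F\times[0,1]$. As $F$ is perfect, all time derivatives of $h$ vanish there too. Taylor's formula and \eqref{thin} give, for every $N$,
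\[
|h|\le C_Ne^{-N/(8s)}\qquad\text{on }[0,s]\times[0,1].
\]

On the other hand $u(0,3/4)>0$, so $u\ge c$ near that point. Under $\Pp^{1/2}$, the variable $\Pi_s$ falls in a fixed neighbourhood of $3/4$ with probability at least $e^{-C/s}$. Therefore, for small $s$,
\[
0=u(0,\tfrac12)\ge\E^{1/2}u(s,\Pi_s)-C_Ne^{-N/(8s)}\ge ce^{-C/s}-C_Ne^{-N/(8s)}.
\]
Choosing $N>8C$ and letting $s\downarrow0$ gives a contradiction.
\end{proof}

\subsection{Failure on an open set of mortality forces}
The examples above are finely tuned. We now show that the conclusions of Theorem \ref{thm:pos} also fail in a way which is stable under perturbation. The mechanism is a jump of the time derivative at first contact with the obstacle, a familiar feature of parabolic obstacle problems (see, e.g., \cite{ACM}).

\begin{theorem}\label{thm:open}
Under Assumption \ref{ass} there is a smooth and increasing pair with the following property. For every admissible pair close enough to it, uniformly on $[0,\infty)$, there is $(t_*,x_*)\in(T_0,T)\times\Rp$ such that:
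\begin{itemize}
\item[(i)] $\cS_{t_*}=\{x_*\}$, and the sections at nearby dates lie in a compact subset of $\Rp$;
\item[(ii)] $V$ is not differentiable at $(t_*,x_*)$;
\item[(iii)] $\sup_{t_*-\delta\le t\le t_*}|\cS_t|\ge c\sqrt\delta$ for all small $\delta>0$.
\end{itemize}
In particular, bounded bands occur and the date $t_*$ is not regular.
\end{theorem}

\begin{proof}
\emph{Step 1 (the reference model).} Fix $T_0<t_1<t_2<T$ and disjoint intervals $J_1,J_2\subset(t_2,T)$. Let $\chi$ be smooth and convex, positive before $t_1$ and zero from $t_1$ on. For a large constant $N$, to be chosen below, take
\[
\Gamma^0(t,p):=N\chi(t)+p\,\varphi_{J_1}(t)+(1-p)\varphi_{J_2}(t).
\]
Let $u^0$ be the corresponding value function and $U(t,p):=\E^pu^0(t_2,\Pi_{t_2-t})$. We have
\[
\max\{p,1-p\}\le u^0(t_2,p)\le\E^p\max\{\Pi_{T-t_2},1-\Pi_{T-t_2}\}.
\]
Put $c_0:=\E^{1/2}\min\{\Pi_T,1-\Pi_T\}\in(0,1/2]$. Then, for $t\in[T_0,t_2]$,
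\begin{equation}\label{U}
\tfrac12\le U\le1,\qquad U(t,0)=U(t,1)=1,\qquad U(t,\tfrac12)\le1-c_0 .
\end{equation}

We realise $\Gamma^0$ by Lemma \ref{lem:real}. By \eqref{gl} and \eqref{muO}, $h$ depends continuously on the mortality forces in the uniform norm. After dividing by a fixed positive factor, we may therefore consider any model with
\[
|h-\partial_t\Gamma^0|\le\min\{1,c_0/(4T)\}\qquad\text{on }[T_0,T]\times[0,1].
\]
Define $W$ for this model as in Lemma \ref{lem:W}, with $t'=t_2$. Then
\begin{equation}\label{WU}
|W-(U-N\chi)|\le c_0/4\qquad\text{on }[T_0,t_2]\times[0,1].
\end{equation}
Since $0\le u(t_2,\cdot)\le2$, differentiating the Gaussian densities gives
\[
W_t\ge-N\chi'-C_1\qquad\text{on }[T_0,t_1]\times[0,1],
\]
with $C_1$ independent of $N$ and of the perturbation.

\emph{Step 2 (the first contact).} By \eqref{U} and \eqref{WU}, $W\ge3/8$ for $t\in[t_1,t_2]$, while $W<0$ wherever $N\chi\ge2$. For large $N$, let $t_*\in(T_0,t_1)$ be the last date at which $\min_pW(t,p)=0$. Then $3/8\le N\chi(t_*)\le2$, so $t_*\to t_1$ as $N\to\infty$, uniformly over the perturbations. Convexity gives $-\chi'(t_*)\ge\chi(t_*)/(t_1-t_*)$. We can thus fix $N$ so that $W_t(t_*,\cdot)\ge1$.

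Again by \eqref{U} and \eqref{WU}, both $W(t_*,0)$ and $W(t_*,1)$ are at least $W(t_*,1/2)+c_0/2>0$. Hence $W(t_*,\cdot)$ is not affine. By Lemma \ref{lem:W} it is strictly convex, with a single zero $p_*\in(0,1)$.

On $[t_*,t_2]$ we have $W\ge0$. As $W(t+s,\Pi_s)+\int_0^sh(t+v,\Pi_v)dv$ is a martingale, \eqref{dpp} gives $u\le W$, and so $u=W$, on this interval. Together with $\cS^*\subset\{W\le0\}$ for $t\le t_2$, this proves (i), where $\pi(t_*,x_*)=p_*$. The non-negative function $u(\cdot,p_*)$ vanishes at $t_*$ and has a positive right derivative there. This proves (ii).

\emph{Step 3 (the width).} Let $\Delta(\delta):=\sup_{t_*-\delta\le t\le t_*}|\cS^*_t|$. On compact subsets of $(0,1)$ the density of $\Pi_s$ is at most $Cs^{-1/2}$. The sections $\cS^*_t$ are empty for $t\in(t_*,t_2]$. For small $\delta$, \eqref{premium} therefore gives
\[
0\le u(t_*-\delta,p_*)\le W(t_*-\delta,p_*)+C\Delta(\delta)\sqrt\delta\le-\delta/2+C\Delta(\delta)\sqrt\delta .
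\]
Hence $\Delta(\delta)\ge c\sqrt\delta$, and (iii) follows.
\end{proof}

\section{Final remarks}

Theorems \ref{thm:pos} and \ref{thm:open} give an exact criterion on the financial parameters. All dates are regular for all admissible pairs if and only if $\theta\ge\alpha$. The same condition is necessary and sufficient for $V$ to be $C^1$ before maturity for all admissible pairs. Thus threshold rules are guaranteed, whatever the mortality beliefs, precisely when the fund is not being run down on average.

The mortality forces of Section 5 are smooth and increasing, but they are not calibrated to data. On the window their money's worth is close to $\beta/(\alpha-\theta)$, which is large when $\alpha-\theta$ is small. By Theorem \ref{thm:pos}(b), no such example can have $\ell>0$ throughout $[0,T]$.

We do not claim that the window length $T^*$ is optimal. Theorem \ref{thm:main} does not prescribe $\cS$ outside $F$, and Proposition \ref{prop:dense} shows that no such theorem can hold on an interval of dates. Finally, we have not studied uniqueness for the integral equation of \cite{DS} without the sign condition.

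\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:W}}
The inequality $u\ge W$ is the supermartingale property. The function $W$ is $C^2$ because $A,D\in C^2$ and the Gaussian kernel is smooth.

In the original variable, $W$ corresponds to $\E\,w(t',X^x_{t'-t})$ plus an affine function of $x$. The second derivative of this expectation is the integral of a strictly positive kernel against the non-negative measure $w_{xx}(t',dx)$. It vanishes identically if that measure is zero, and is positive everywhere otherwise. The change of variable preserves this alternative, since
\[
\frac{d^2}{dy^2}\Big[(1+y)\,\phi\Big(\frac y{1+y}\Big)\Big]=(1+y)^{-3}\,\phi''\Big(\frac y{1+y}\Big).
\]

The supermartingale property also gives $w_t+\cL w\le-RH$ in the sense of distributions. As $w$ is locally Lipschitz and convex in $x$, it follows that $w_{xx}$ is locally bounded. The derivatives $w_t,w_x,w_{xx}$ vanish almost everywhere on $\{w=0\}$. Therefore $w_t+\cL w=-RH\one_\cC$ almost everywhere. It\^o's formula holds for functions with locally bounded generalised derivatives $w_t,w_x,w_{xx}$ of a locally non-degenerate diffusion \cite[Thm.~2.10.1]{Kr}. After localisation, using the linear growth of $w$, it gives
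\[
w(t,x)=\E\Big[w(t',X^x_{t'-t})+\int_0^{t'-t}R(t+s)(H\one_\cC)(t+s,X^x_s)\,ds\Big].
\]
Dividing by $1+e^{\kappa t}x$ and passing to $\Pp^p$ yields \eqref{premium}. \qed

\subsection*{Proof of Lemma \ref{lem:real}}
As $K\ne0$, we can write $h_0=pG_1+(1-p)KG_2$ with smooth functions $G_1,G_2$ of time. We need $A'=cG_1$ and $D'=cG_2$ on $[T_0,T]$. We obtain this by perturbing a model in which $g=\ell=0$ on that interval.

\emph{Step 1 (the unperturbed model).} By Assumption \ref{ass} there are $m_1>m_0$ and $T_1>T$ such that the solution of
\[
m'=(m+\alpha)(m+\rho),\qquad m(T_0)=m_1,
\]
is finite on $[T_0,T_1]$. Extend $m$ smoothly to $[T_0,\infty)$ with $m'>0$. Put
\[
R_0(t):=\exp\Big(-\int_{T_0}^t(\rho+m(s))ds\Big),\qquad n_0:=\frac{\alpha+m_1}{\kappa}.
\]
On $[T_0,T_1]$ the product $(\alpha+m)R_0$ is constant and equal to $\kappa n_0$. Hence $R_0'=(\alpha-\rho)R_0-\kappa n_0$ there.

\emph{Step 2 (the perturbation).} Extend $G_1,G_2$ smoothly so that they vanish on $[T_1,\infty)$. For $\eps\ge0$ let $n_\eps(t):=n_0-\eps\int_{T_0}^tG_2(s)ds$, and let $R_\eps$ solve the linear equation
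\[
R_\eps'=(\alpha-\rho)R_\eps-\kappa n_\eps-\eps(e^{\kappa t}G_1+G_2),\qquad R_\eps(T_0)=1,
\]
on $[T_0,T_1]$. Take a smooth cutoff $\chi$, equal to one on $[T_0,T]$ and to zero near $[T_1,\infty)$. Set $\bar R:=\chi R_\eps+(1-\chi)R_0$, which is positive for small $\eps$. On $[T_0,\infty)$ define
\[
\mu^S:=-\bar R'/\bar R-\rho,\qquad f:=n_\eps/\bar R,\qquad \ell:=rf-f'=\eps G_2/\bar R,
\]
and then define $\mu^O$ by \eqref{muO}.

\emph{Step 3 (positivity and monotonicity).} For $\eps=0$ we have $\mu^S=m$, which is increasing. So $a^S<1/r$ and $(a^S)'<0$. Also $\ell=0$, $f'=rf>0$ and $f(T_0)-1=(m_1+\theta)/\kappa>0$. By \eqref{muO}, $(\mu^O)'>0$ and
\[
\mu^O(T_0)>\frac{(m_1+\theta)(m_1+\rho)}{\kappa}-\widehat\rho>0 .
\]
Both forces depend continuously on $\eps$ in $C^1([T_0,T_1])$. For small $\eps>0$ they remain positive there, with positive derivatives. On $[T_1,\infty)$ we still have $\mu^S=m$, $\ell=0$ and $f>1$, so the argument just given applies. We extend both forces to earlier times as a smooth and increasing pair. This does not affect annuity values from $T_0$ on.

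\emph{Step 4 (identification).} By \eqref{muO}, the bounded function $a^S/f$ solves $a'=(\widehat\rho+\mu^O)a-1$ on $[T_0,\infty)$. This equation has only one bounded solution, namely $a^O$. So $f$ is indeed the money's worth of our pair. On $[T_0,T]$,
\[
\bar R\beta=(\alpha-\rho)\bar R-\bar R'=\kappa\bar Rf+\eps(e^{\kappa t}G_1+G_2).
\]
By \eqref{gl}, $\bar Rg=\eps e^{\kappa t}G_1$. Since $R=R(T_0)\bar R$, we conclude that $A'=cG_1$ and $D'=cG_2$ with $c=\eps R(T_0)$. \qed

\end{document}
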